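# ORACLE EFFICIENCY IN GENERALIZED ADDITIVE MODELS WITH RANKED PREDICTORS: THE CRITICAL EXPONENT 2/3

Claude

*Autonomous unpublished manuscript*

Replacing the predictors of a generalized additive model by their ranks makes the margins uniform but leaves the copula arbitrary. We ask which copulas allow one component to be estimated, at a point, as well as by a local linear oracle that knows the others. The data are i.i.d., and the components have Lipschitz derivatives with a known bound. Suppose that the first transformed predictor has a conditional distribution function, given the others, that is uniformly Hölder of order $a$. Suppose also that the others do not determine whether it falls in any nontrivial finite union of intervals. Oracle efficiency is attainable for every such copula if and only if $a\ge 2/3$, and below $2/3$ the best rate exponent is $a/(1+a)$. The lower bounds use exponential family responses. One estimator attains both results without knowing $a$, even for singular copulas with maximal correlation one. For any copula density that identifies the component among measurable additive functions, its differences are estimated with oracle efficiency almost everywhere, although its centered values may admit no rate.

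**1. Introduction.** A generalized additive model (GAM) relates a response $Y$ to predictors $\mathbf X\in[0,1]^d$, $d\ge2$, by

$$
\mathsf E(Y\mid \mathbf X)=b'\{m(\mathbf X)\},\qquad m(\mathbf x)=m_0+\sum_{\alpha=1}^d m_\alpha(x_\alpha),\qquad \mathsf E\,m_\alpha(X_\alpha)=0, \tag{1.1}
$$

with $b$ known. An estimator of $m_1$ is oracle efficient if it agrees to first order with the smoother one would use if $m_{-1}=m-m_1$ were known. Such estimators were given by Linton (1997) and Wang and Yang (2007) for the identity link. General links were treated by Horowitz and Mammen (2004), Yu, Park and Mammen (2008) and Liu, Yang and Härdle (2013). These three papers assume a joint density bounded away from zero and infinity.

To meet that assumption in their insolvency data, Liu, Yang and Härdle (2013) pass each predictor through its empirical distribution function. This does not achieve the aim. The limiting design is the copula of the original predictors, which may have an unbounded density, a vanishing density or no density. Their simulations also use a Gaussian copula that violates the assumption. Once the predictors have been ranked, how much does oracle efficiency require of the copula?

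The closest earlier work known to us is Wahl (2014), for the identity link and integrated loss. He obtains the oracle rate under an angle condition, which bounds the maximal correlation between the component spaces away from one. He obtains the oracle constant under a further Hilbert–Schmidt condition. Without an angle condition the additive decomposition is ill posed in $L^2$, a form of the concurvity discussed by Buja, Hastie and Tibshirani (1989).

We show that neither an angle condition nor a density is needed. Suppose that $\mathsf P(X_1\in I\mid X_2,\dots,X_d)\le C|I|^a$ for all intervals $I$. This alone gives the rate $n^{-\min\{2/5,\,a/(1+a)\}}$. For $a\ge2/3$ it gives oracle efficiency, once exact splitting of the design, defined in (D2) below, is excluded. For $a<2/3$ the exponent cannot be improved, so oracle efficiency can fail.

The value $2/3$ has a simple source. A wave of frequency $q$ in $m_1$ can have amplitude $q^{-2}$. The conditional law of $X_1$ can concentrate on $q$ equally spaced intervals of length $q^{-1/a}$. Another component can then cancel the wave up to $q^{-1-1/a}$. At the oracle frequency $q=n^{1/5}$, this remainder falls below $n^{-1/2}$ exactly when $a<2/3$. The main work is to show that no other perturbation does more harm, and that a fixed copula is harmless at $a=2/3$ itself.

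Our estimator adds a linear correction to a backfitted kernel step on ranks. Smoothing on ranks was studied by Stute (1984). The correction and its duality formula come from minimax linear estimation; see Donoho (1994) and Hirshberg and Wager (2021). The new step is the evaluation of the resulting modulus by a level-set inequality. The compactness argument built on it is in the spirit of Modica and Mortola (1977).

Unlike Liu, Yang and Härdle (2013), we treat only independent data and fixed points, and we make no claim for their uncorrected estimator.

Section 2 lists the assumptions and Section 3 describes the oracle. Section 4 gives the estimator and its properties, and Section 5 comments on computation. Section 6 contains examples and lower bounds. Proofs are in the Appendix.

**2. Model assumptions.** Let $\mathcal G$ be the set of functions $g(\mathbf x)=g_0+\sum_\alpha g_\alpha(x_\alpha)$ on $[0,1]^d$ such that $|g_0|\le1$, $\int_0^1 g_\alpha=0$, $|g_\alpha'|\le 1$ and $g'_\alpha$ is $1$-Lipschitz. Write $g_{-1}=g-g_1$ and $\mathbf X_{-1}=(X_2,\dots,X_d)$, and let $|V|$ be the Lebesgue measure of a set $V$. The following hold throughout.

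- **(A1)** The pairs $(Y_i,\mathbf Z_i)$, $1\le i\le n$, are i.i.d. Each $Z_\alpha$ has an unknown continuous distribution function $F_\alpha$, and (1.1) holds with $X_\alpha=F_\alpha(Z_\alpha)$.
- **(A2)** $m\in B\mathcal G$ for a known constant $B$.
- **(A3)** $b\in C^3(\mathbb R)$ and $b''>0$. The errors $\varepsilon_i=Y_i-b'\{m(\mathbf X_i)\}$ have conditional variance $\sigma^2(\mathbf X_i)\le C_\sigma$.
- **(A4)** The kernel $K$ is a symmetric probability density, supported on $[-1,1]$ and Lipschitz on $\mathbb R$. The bandwidth satisfies $h\asymp n^{-1/5}$.

The law of $\mathbf X$ is the copula of $\mathbf Z$. It is fixed, and all $O_p$ and $o_p$ statements are uniform over $m\in B\mathcal G$. The next three conditions are used only where named.

- **(D1)** For some $a\in(0,1]$ and $C_a<\infty$, almost surely $\mathsf P(X_1\in I\mid\mathbf X_{-1})\le C_a|I|^a$ for all intervals $I$.
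- **(D2)** No finite union of intervals $V\subset[0,1]$ with $0<|V|<1$ satisfies $\mathsf P(X_1\in V\mid\mathbf X_{-1})\in\{0,1\}$ a.s.
- **(D3)** $\mathbf X$ has a density. Whenever Borel functions satisfy $\sum_\alpha g_\alpha(X_\alpha)=0$ a.s., $g_1(X_1)$ is a.s. constant.

A density bounded away from zero and infinity satisfies all three, with $a=1$. Every density that is positive almost everywhere satisfies (D3), by Fubini's theorem. Conditions (D1) and (D2) allow any dependence among $X_2,\dots,X_d$.

The target $\tau$ is either a *value* $m_1(x)$ or a *contrast* $m_1(x)-m_1(x')$, where $x\ne x'$ are fixed points of $(0,1)$.

**3. Oracle smoothers.** The oracle knows $m_{-1}$ and the $\mathbf X_i$. We give it the local linear quasi-likelihood smoother of Fan, Heckman and Wand (1995), because a local constant fit need not have bias $O(h^2)$ under a rough copula. Put $\boldsymbol\xi_i=(1,(X_{i1}-x)/h)^{\mathrm T}$ and $K_i=K\{(X_{i1}-x)/h\}$. Then $\tilde m_1(x)$ is the first coordinate of the maximizer over $\boldsymbol\beta\in\mathbb R^2$ of

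$$
\sum_{i=1}^nK_i\left[Y_i\,\boldsymbol\xi_i^{\mathrm T}\boldsymbol\beta-b\{\boldsymbol\xi_i^{\mathrm T}\boldsymbol\beta+m_{-1}(\mathbf X_i)\}\right]. \tag{3.1}
$$

With $b_i=b''\{m(\mathbf X_i)\}$, define

$$
w_i^0(x)=(1,0)\Big(\sum_jK_jb_j\boldsymbol\xi_j\boldsymbol\xi_j^{\mathrm T}\Big)^{-1}\boldsymbol\xi_iK_ib_i. \tag{3.2}
$$

For a value, set $\tilde\tau=\tilde m_1(x)$ and $w_i^0=w_i^0(x)$. For a contrast, subtract the same quantities at $x'$.

**THEOREM 1.** *Under (A1)–(A4), for every copula, $\tilde\tau$ exists with probability tending to one, and*

$$
\tilde\tau=\sum_iw_i^0\{m_1(X_{i1})+\varepsilon_i/b_i\}+o_p(h^2)=\tau+O_p(h^2).
$$

We call an estimator *oracle efficient* if it differs from $\tilde\tau$ by $o_p(n^{-2/5})$.

**4. Rank-backfitted kernel estimators.** Set aside $n_0=\lfloor n/\log n\rfloor$ observations as a pilot block, and call the rest the main block. Let $\hat X_{i\alpha}$ be the rank of $Z_{i\alpha}$ within its block, divided by the block size. Write $\mathsf E_n$ for the average over the main block, and put $\eta_n=n^{-4/5}\log n$.

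The pilot $\bar m$ maximizes $\sum[Y_ig(\hat{\mathbf X}_i)-b\{g(\hat{\mathbf X}_i)\}]$ over $g\in B\mathcal G$, the sum running over the pilot block. On the main block define

$$
\bar b_i=b''\{\bar m(\hat{\mathbf X}_i)\},\qquad U_i=[Y_i-b'\{\bar m(\hat{\mathbf X}_i)\}]/\bar b_i.
$$

Define $w_i$ like $w_i^0$, using the main block and $(\hat X_{i1},\bar b_i)$ in place of $(X_{i1},b_i)$. The pilot error enters the kernel step through the functional $L(g)=\sum_iw_ig_{-1}(\hat{\mathbf X}_i)$. To remove it, choose a vector $\gamma$ minimizing

$$
\Phi(\gamma)=\sup_{g\in\mathcal G}\big|L(g)-\mathsf E_n\gamma g(\hat{\mathbf X})\big|+(\mathsf E_n\gamma^2/n)^{1/2}+\eta_n\max_i|\gamma_i|, \tag{4.1}
$$

and call the minimum $\Omega_n$. The estimator is

$$
\hat\tau=\sum_iw_i\{\bar m_1(\hat X_{i1})+U_i\}-\mathsf E_n\gamma U. \tag{4.2}
$$

**THEOREM 2.** *Under (A1)–(A4), for every copula, $\hat\tau-\tilde\tau=O_p(\Omega_n)+o_p(n^{-2/5})$.*

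The next two theorems are the main results.

**THEOREM 3.** *Assume (A1)–(A4), (D1) with $a\ge2/3$, and (D2). Then $\hat\tau$ is oracle efficient for every value and every contrast.*

**THEOREM 4.** *Assume (A1)–(A4) and (D1) with any $a\in(0,1]$. For every value and every contrast,*

$$
\hat\tau-\tau=O_p\big(n^{-\min\{2/5,\;a/(1+a)\}}\big).
$$

If the copula has a density, contrasts need no quantitative condition. Call $x$ *regular* if the conditional law of $\mathbf X_{-1}$ given $|X_1-x|\le t$ converges in total variation as $t\to0$. For any density $f$, almost every $x$ is regular. This is Lebesgue's differentiation theorem for the $L^1$-valued map $x\mapsto f(x,\cdot)$.

**THEOREM 5.** *Under (A1)–(A4) and (D3), $\hat\tau$ is oracle efficient for every contrast between two regular points.*

Theorem 1 and Lyapunov's theorem, applied given the predictors, yield the following.

**COROLLARY 1.** *In the setting of Theorem 3 or 5, suppose that $\sigma^2$ is bounded away from zero and that the errors have a bounded conditional moment of some order above two. Then*

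$$
\frac{\hat\tau-\sum_iw_i^0m_1(X_{i1})}{\{\sum_i(w_i^0/b_i)^2\sigma^2(\mathbf X_i)\}^{1/2}}\xrightarrow{\ \mathcal L\ }N(0,1).
$$

**5. Implementation.** The pilot and (4.1) are convex programs, and neither uses $a$ or $C_a$. The results also hold for any $\gamma$ with $\Phi(\gamma)\le C(\Omega_n+n^{-1/2})$ that is computed without the main-block responses.

In particular, $\mathcal G$ in (4.1) may be replaced by its linear spline interpolants on $\lceil n^{1/4}\rceil$ equal subintervals. This changes $\Phi(\gamma)$ by at most $Cn^{-1/2}\{1+(\mathsf E_n\gamma^2)^{1/2}\}$, so the new minimizer has the required property. By Theorem 2, the computable ratio $\Omega_n/h^2$ indicates how far concurvity may separate $\hat\tau$ from the oracle.

**6. Examples.** In Examples 2–4, any coordinates after the second are independent uniform variables.

*6.1. Example 1.* A nondegenerate Gaussian copula has a positive density. Its conditional densities given $X_1=x$ are continuous in $x\in(0,1)$, so every such point is regular by Scheffé's lemma. Theorem 5 therefore covers all contrasts.

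*6.2. Example 2.* Fix $a\in(0,1)$. Put $k_0'=0$ and $k_j'=\lfloor(k_j-k_{j-1}')/a\rfloor$, where the integers $k_j$ grow so fast that $k'_{j-1}<k_j<k_j'$ and $k'_{j-1}/k_j\to0$. Let $\zeta\in[0,1]$ have binary digit zero at the positions in $\bigcup_j(k_j,k_j']$, and independent fair digits elsewhere. Take $X_2$ uniform and independent of $\zeta$, and set $X_1=X_2+\zeta \bmod 1$.

For every $k$, at least $ak$ of the first $k$ digits are free, since this holds at each $k=k_j'$. Hence (D1) holds with $C_a=4$. If $c_k$ are the Fourier coefficients of $1_V$, then

$$
\mathsf E\operatorname{Var}\{1_V(X_1)\mid\mathbf X_{-1}\}=\sum_{k\neq0}|c_k|^2\big(1-|\mathsf Ee^{2\pi ik\zeta}|^2\big).
$$

This is positive when $0<|V|<1$, because $\zeta$ has no atoms. Thus (D2) holds.

With $q_j=2^{k_j}$, the number $q_j\zeta$ lies within $2^{k_j-k_j'}\to0$ of an integer. The copula is therefore singular, and $\cos(2\pi q_jX_1)$ and $\cos(2\pi q_jX_2)$ have correlation tending to one. For $a\ge2/3$, Theorem 3 gives oracle efficiency nonetheless.

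*6.3. Example 3.* Let $I_j=(2^{-j},2^{1-j}]$ for $j\ge1$, and cut $I_j$ into $n_j$ equal cells, where $2\le n_1<n_2<\cdots$. Draw $X_1$ uniformly. If $X_1\in I_j$, then with probability $1-1/n_j$ draw $X_2$ uniformly from the cell containing $X_1$. Otherwise draw it from the density proportional to $\sum_k1_{I_k}/n_k$. The joint density is symmetric and positive almost everywhere, so this is a copula satisfying (D3).

*6.4. Example 4.* The uniform law on $[0,\frac12]^2\cup[\frac12,1]^2$ satisfies (D1) with $a=1$, but not (D2).

**THEOREM 6.** *Assume (A1)–(A4), and let $Y$ have conditional density $\exp[ym(\mathbf X)-b\{m(\mathbf X)\}]$ with respect to a fixed measure. Let $\check\tau$ be any estimator, even one that knows the $\mathbf X_i$ and the copula.*

*(i) In Example 2, for every value, for the contrasts at almost every pair of points, and for every $\delta>0$,*

$$
\limsup_n\sup_{m\in B\mathcal G}\mathsf P\big(|\check\tau-\tau|>n^{-a/(1+a)-\delta}\big)>0.
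$$

*(ii) Given any sequence $\delta_n\downarrow0$, the $n_j$ in Example 3 can be chosen, independently of $\check\tau$, so that $\limsup_n\sup_{m}\mathsf P(|\check\tau-\tau|>\delta_n)>0$ for every value.*

*(iii) In Example 4, no estimator of $m_1(x)$, $x\neq1/2$, is oracle efficient.*

Thus Theorem 5 does not extend to values, and (D2) cannot be deleted from Theorem 3. Since $a/(1+a)<2/5$ exactly when $a<2/3$, Theorems 1, 3 and 6(i) give the threshold.

**COROLLARY 2.** *For the responses of Theorem 6, oracle efficient estimation of $m_1(x)$ is possible under every copula satisfying (D1) with exponent $a$ and (D2) if and only if $a\ge2/3$.*

## APPENDIX

**A.1. Preliminaries.** The letters $c,C$ denote positive constants that may change from line to line. Note that $(nh)^{-1/2}\asymp h^2$, $n^{-1/2}\asymp h^{5/2}$ and $\eta_n\asymp h^4\log n$.

We use two standard facts; see van der Vaart and Wellner (1996).

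- In the norm $|g_0|+\sum_\alpha\|g_\alpha\|_\infty$, the class $\mathcal G$ has $\epsilon$-nets of log-cardinality at most $C\epsilon^{-1/2}$.
- An empirical distribution function of $n$ i.i.d. variables has uniform error above $t$ with probability at most $Ce^{-2nt^2}$. This is the Dvoretzky–Kiefer–Wolfowitz inequality.

By the second fact, $\Delta_n=\max|\hat X_{i\alpha}-X_{i\alpha}|$ over the main block is $O_p(n^{-1/2})$. The maximum over the pilot block is $O_p(n_0^{-1/2})$.

The ranks are equally spaced and $c\le\bar b_i\le C$. Hence, for large $n$,

$$
\sum_iw_i(x)=1,\qquad\sum_iw_i(x)(\hat X_{i1}-x)=0,\qquad|w_i(x)|\le\frac C{nh}1\{|\hat X_{i1}-x|\le h\}. \tag{A.1}
$$

Since $X_1$ is uniform, the same relations hold for $w_i^0(x)$ and $X_{i1}$ with probability tending to one.

**LEMMA A.1.** *The pilot error $r=m-\bar m\in2B\mathcal G$ satisfies $\mathsf E_nr^2(\hat{\mathbf X})=O_p(\eta_n)$.*

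*Proof.* Let $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ be the empirical inner product and norm at the pilot ranks. Strong concavity of the criterion on $B\mathcal G$ gives

$$
c\|r\|_0^2\le|\langle\varepsilon,r\rangle_0|+O_p(n_0^{-1/2})\|r\|_0.
$$

Let $P_k$ be the empirical projection onto additive linear splines with $2^k$ equal subintervals. Then $\mathsf E\|P_k\varepsilon\|_0^2\le C2^k/n_0$. The interpolant of $r$ in this space has error at most $C4^{-k}$. Telescoping the interpolants gives

$$
|\langle\varepsilon,r\rangle_0|\le\|P_j\varepsilon\|_0\|r\|_0+C\sum_{k\ge j}4^{-k}\|P_k\varepsilon\|_0.
$$

Taking $2^j\asymp n_0^{1/5}$ yields $\|r\|_0^2=O_p(n_0^{-4/5})$.

Now apply Bernstein's inequality to $g^2(\mathbf X)$ for $g$ in an $n_0^{-2/5}$-net of $2B\mathcal G$. With probability tending to one, $\mathsf Eg^2(\mathbf X)\le C(\|g\|_0^2+n_0^{-4/5})$ throughout $2B\mathcal G$. Independence of the blocks, Markov's inequality and the bound on $\Delta_n$ finish the proof. □

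Let $\mathcal K_n$ consist of the $g\in\mathcal G$ that can be written on the main block as

$$
g(\hat{\mathbf X}_i)=e_i+e_i',\qquad\mathsf E_ne^2\le1/n,\qquad\mathsf E_n|e'|\le\eta_n. \tag{A.2}
$$

The quantity $\Phi(\gamma)$ is the maximum of $L(g)-\mathsf E_n\gamma\{g(\hat{\mathbf X})-e-e'\}$ over $g\in\mathcal G$ and vectors $e,e'$ satisfying the two inequalities in (A.2). This set is compact and convex, so the minimax theorem gives

$$
\Omega_n=\max_{g\in\mathcal K_n}L(g). \tag{A.3}
$$

We compare $\mathcal K_n$ with the nonrandom class

$$
\mathcal S_n(M)=\Big\{g\in\mathcal G:\ \mathsf P(|g(\mathbf X)|>t)\le\frac M{nt^2}+n^{-1/4}\ \text{ for all }t>0\Big\}.
$$

Fix an $n^{-1/2}$-net of $\mathcal G$. Let $\mathcal E_n(D)$ be the event that $\Delta_n\le Dn^{-1/2}$ and that the main-block frequencies of

$$
\{g(\mathbf X)\in J\}\qquad\text{and}\qquad\{g_{-1}(\mathbf X)\in J,\ |X_1-x|\le2h\}
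$$

are within $Dn^{-3/8}$ of their probabilities. This is required for all $g$ in the net, all intervals $J$ and each target point $x$. The two standard facts give $\lim_{D\to\infty}\liminf_n\mathsf P\{\mathcal E_n(D)\}=1$.

**LEMMA A.2.** *For each $D$ there is $M$ such that $\mathcal K_n\subset\mathcal S_n(M)$ on $\mathcal E_n(D)$ for large $n$.*

*Proof.* Passing to the net and back, and then to the ranks, changes $g$ by at most $C_Dn^{-1/2}$. For $t\ge2C_Dn^{-1/2}$, Markov's inequality and (A.2) give

$$
\mathsf P(|g(\mathbf X)|>t)\le\mathsf E_n1\{|g(\hat{\mathbf X})|>t/2\}+Dn^{-3/8}\le\frac{16}{nt^2}+\frac{4\eta_n}t+Dn^{-3/8}.
$$

The last two terms are $O(n^{-3/10}\log n)$. For smaller $t$ the required bound is trivial if $M\ge4C_D^2$. □

**LEMMA A.3.** *Suppose that for every $M$ and every sequence $g=g^n\in\mathcal S_n(M)$ there are constants $\kappa_n$ such that*

$$
\mathsf P\big(|g_{-1}(\mathbf X)-\kappa_n|>\delta h^2\ \big|\ |X_1-x|\le2h\big)\to0 \tag{A.4}
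$$

*for every $\delta>0$ and each target point $x$. If $\tau$ is a value, require $\kappa_n=0$. Then $\Omega_n=o_p(h^2)$.*

*Proof.* Fix $D$. By (A.3), it suffices to show $L(g)=o(h^2)$ along any sequence of outcomes in $\mathcal E_n(D)$ and functions $g\in\mathcal K_n$. These functions lie in $\mathcal S_n(M)$ by Lemma A.2.

For a large constant $T$, the probability that $|g(\mathbf X)|>Th^2$, given $|X_1-x|\le2h$, is eventually at most $1/4$. By (A.4), $|g_1+\kappa_n|\le(T+1)h^2$ on at least half of this window, and so at two of its points at least $h$ apart. Since $g_1'$ is $1$-Lipschitz, $g_1+\kappa_n=O(h^2)$ on the whole window.

Let $Q$ be the set of $i$ with $|\hat X_{i1}-x|\le h$ and $|g_{-1}(\hat{\mathbf X}_i)-\kappa_n|>2\delta h^2$. By (A.4) and the definition of $\mathcal E_n(D)$, its size is $\#Q=o(nh)$. On $Q$ write

$$
g_{-1}(\hat{\mathbf X}_i)-\kappa_n=e_i+e_i'-\{g_1(\hat X_{i1})+\kappa_n\}.
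$$

Then (A.1), (A.2) and the Cauchy–Schwarz inequality give

$$
\Big|\sum_iw_i(x)g_{-1}(\hat{\mathbf X}_i)-\kappa_n\Big|\le C\delta h^2+\frac C{nh}\big\{(\#Q)^{1/2}+n\eta_n+h^2\#Q\big\}=C\delta h^2+o(h^2).
$$

The constant $\kappa_n$ cancels in a contrast, and $\delta$ is arbitrary. □

**A.2. Oracle smoothers.**

*Proof of Theorem 1.* Let $\boldsymbol\beta^*$ be the least squares fit of $m_1(X_{i1})+\varepsilon_i/b_i$ on $\boldsymbol\xi_i$, with weights $K_ib_i$. The Gram matrix divided by $nh$, say $H$, has eigenvalues in $[c,C]$ with probability tending to one. Taylor's formula and a variance bound give

$$
\boldsymbol\beta^*=(m_1(x),hm_1'(x))^{\mathrm T}+O_p(h^2).
$$

For $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le h^3$, the gradient of (3.1) divided by $nh$ is therefore $H(\boldsymbol\beta^*-\boldsymbol\beta)+O_p(h^4)$, uniformly. With probability tending to one it points inward on the boundary of this ball. By concavity the maximizer lies inside. □

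*Proof of Theorem 2.* Taylor's formula gives

$$
U_i=\varepsilon_i/\bar b_i+r(\hat{\mathbf X}_i)+O\{\Delta_n+r^2(\hat{\mathbf X}_i)\}. \tag{A.5}
$$

Condition on all predictors and on the pilot responses. Then $\gamma_i,w_i,\bar b_i$ are fixed, and the main-block errors are independent and centered. By (4.1), (A.5) and Lemma A.1, $\mathsf E_n\gamma U=L(r)+O_p(\Omega_n)$. Inserting (A.5) in the first term of (4.2), we find that $L(r)$ cancels:

$$
\hat\tau=\sum_iw_i\{m_1(\hat X_{i1})+\varepsilon_i/\bar b_i\}+O_p(\Omega_n+n^{-1/2}+\eta_n/h). \tag{A.6}
$$

It remains to compare this sum with that in Theorem 1, one target point at a time. Set $w_i=w_i/\bar b_i=0$ on the pilot block. The window $|X_{i1}-x|\le2h$ contains $O_p(nh)$ observations, of which $o_p(nh)$ are in the pilot block.

For the others, the kernel arguments in $w_i$ and $w_i^0$ differ by at most $\Delta_n/h=o_p(1)$. Also $(nh)^{-1}\sum(\bar b_i-b_i)^2=O_p(\eta_n/h)$. The normalized Gram matrices thus differ by $o_p(1)$, and

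$$
\sum_i(w_i-w_i^0)^2+\sum_i(w_i/\bar b_i-w_i^0/b_i)^2=o_p\{(nh)^{-1}\}.
$$

Taking conditional variances on each block shows that the noise terms differ by $o_p(h^2)$. Both sets of weights reproduce the tangent line of $m_1$ at $x$, and the remainder is $O(h^2)$ on the window. The other terms therefore differ by at most $Ch^2\sum|w_i-w_i^0|+C\Delta_n=o_p(h^2)$. □

**A.3. Level sets.** Under (D1), concavity of $t^a$ shows that a union $V$ of at most $N$ intervals satisfies

$$
\mathsf P(X_1\in V\mid\mathbf X_{-1})\le C_aN^{1-a}|V|^a. \tag{A.7}
$$

Call $u:[0,1]\to\mathbb R$ *$\ell$-smooth* if its range has length at most one, $|u'|\le1/\ell$, and $u'$ is $\ell^{-2}$-Lipschitz. By Sard's theorem, almost every level $t$ is noncritical. At such levels define

$$
\rho(t)=\sum_{y:\,u(y)=t}\frac1{|u'(y)|}.
$$

The number of preimages of $t$ is at most $\rho(t)/\ell$, so $\rho\ge\ell$ almost everywhere on the range. The change of variables formula gives $\int_J\rho\le\mathsf P\{u(X_1)\in J\}$ for every interval $J$. In particular, $\int\rho\le1$.

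For a measurable function $v$ of $\mathbf X_{-1}$, write

$$
p(t)=\mathsf P\{|u(X_1)-v(\mathbf X_{-1})|>t\}.
$$

For $R\ge\ell$, put

$$
s_R=|\{R\le\rho<2R\}|,\qquad W=R/\ell,\qquad k_R=\max\big\{W^{2(1-a)/(1+a)},\ RW^{(1-a)/a}\big\}.
$$

**LEMMA A.4.** *Assume (D1), and let $u$ be $\ell$-smooth.*

*(i) There is $c>0$, depending only on $a$ and $C_a$, such that $p(cs_R/k_R)\ge s_RR/63$.*

*(ii) Let $a=2/3$, and fix $T,\delta>0$. Along any sequence of $(u,v,\ell,R)$ with $\ell\to0$ and $\delta\le R\le1/\delta$,*

$$
p(Ts_R\sqrt\ell\,)\ge s_RR/63-o(1).
$$

*Proof.* We may assume $s=s_R>0$. Let $k\ge4$ be an integer, and put $\epsilon=s/(2k+1)$ and $\lambda=24/k$.

Cut $\{R\le\rho<2R\}$ into $2k+1$ consecutive parts of measure $\epsilon$. Pick noncritical levels $t_0<\dots<t_k$, one from each odd-numbered part. Each interval $J_j=(t_{j-1},t_j)$ has length at least $\epsilon$, and $\mathsf P(u\in J_j)\ge R\epsilon$.

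For $2\le j\le k-1$, let $J_j^+=(t_{j-2},t_{j+1})$. No point lies in more than three of these intervals, so $\sum_j\{|J_j^+|+\mathsf P(u\in J_j^+)\}\le6$. Call $j$ *light* if its term is at most $\lambda$. At least $k-2-k/4\ge k/4$ indices are light.

Let $\mathcal Z$ be the event that $\mathsf P(u\in J_j^+\mid\mathbf X_{-1})\le1/2$ for all light $j$. Put $\mathcal B=\{|u-v|>\epsilon/3\}$, and let $J_j'\subset J_j^+$ be the closed $\epsilon/3$-neighborhood of $J_j$. If $v\in J_j'$ and $u\notin J_j^+$, then $\mathcal B$ occurs. Conditioning on $\mathbf X_{-1}$ gives, for light $j$,

$$
\mathsf P(v\in J_j',\mathcal Z)\le2\,\mathsf P(v\in J_j',\mathcal B).
$$

Also $\mathsf P(u\in J_j,\mathcal Z)\le\mathsf P(u\in J_j,\mathcal B)+\mathsf P(v\in J_j',\mathcal Z)$. Summing over light $j$, and using $k\epsilon/4\ge s/9$ and $\epsilon/3\ge s/(7k)$, we obtain

$$
sR/9\le7\,p\{s/(7k)\}+\mathsf P(\mathcal Z^c). \tag{A.8}
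$$

To control $\mathcal Z$, fix a light $j$. Each component of $u^{-1}(J_j^+)$ has an endpoint $y$ with $u(y)\in\{t_{j-2},t_{j+1}\}$. Choose one such endpoint for each component. These points are distinct, because $u'(y)\ne0$.

Put $\theta_y=\ell|u'(y)|\in(0,1]$. Then $\sum_y\ell/\theta_y\le4R$, so at most $4W\theta$ components have $\theta_y\le\theta$. If $\theta_y>2\sqrt\lambda$, then at distance $z=2\lambda\ell/\theta_y$ from $y$ the function has moved by at least

$$
\theta_yz/\ell-z^2/(2\ell^2)>\lambda\ge|J_j^+|.
$$

Such a component has length at most $z$, and together these components have length at most $8R\lambda$. The remaining components number at most $8W\sqrt\lambda$ and have total length at most $\lambda$. By (A.7),

$$
\mathsf P(u\in J_j^+\mid\mathbf X_{-1})\le CW^{1-a}\lambda^{(1+a)/2}+CW^{1-a}(R\lambda)^a. \tag{A.9}
$$

Take $k=\lceil C'k_R\rceil$ with $C'$ large. Then (A.9) is at most $1/2$, so $\mathsf P(\mathcal Z^c)=0$, and (A.8) proves (i).

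For (ii), take $k=\lfloor1/(7T\sqrt\ell\,)\rfloor$. By (A.8), it suffices to show $\mathsf P(\mathcal Z)\to1$. We divide the components into three groups.

Those with $\theta_y\le2\sqrt\lambda$ contribute the first term of (A.9), which is now $O(\ell^{1/12})$.

Those with $2\sqrt\lambda<\theta_y\le\theta$ contribute at most

$$
C(W\theta)^{1/3}(R\lambda)^{2/3}\le CR\,T^{2/3}\theta^{1/3}.
$$

Fix $\theta>0$ so small that this is at most $1/4$.

Let $V_j$ be the union of the components with $\theta_y>\theta$. Each has length $O(\ell^{3/2})$, and $|V_j|\le8R\lambda\to0$. By Rolle's theorem and the Lipschitz bound on $u'$, their chosen endpoints at a common level are at least $\theta\ell$ apart. Hence an interval $I$ of length $\ell$ meets boundedly many of them. For the conditional law $\nu$ of $X_1$ at a fixed value of $\mathbf X_{-1}$, (D1) now gives

$$
\nu(V_j\cap I)\le C(\ell^{3/2})^{2/3}=C\ell.
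$$

Choose any light index $j$ at each stage of the sequence. The absolutely continuous part of $\nu$ gives $V_j$ vanishing mass, because $|V_j|\to0$. Restrict the singular part $\nu_s$ to $V_j$. Every weak limit point of these restrictions is dominated by $\nu_s$ and has a bounded density, so it is zero.

Thus $\max_{j\text{ light}}\nu(V_j)\to0$ for almost every value of $\mathbf X_{-1}$. It follows that $\mathsf P(\mathcal Z)\to1$. □

**LEMMA A.5.** *Assume (D1) with $a=2/3$. Consider a sequence of $\ell$-smooth functions with $\ell\to0$ and $p(t)\le C(\ell/t^2+\ell^{5/4})$ for all $t>0$. Then*

$$
\lim_{N\to\infty}\limsup_{\ell\to0}\,|\{\rho>N\ell\}|=0.
$$

*Proof.* Let $R$ run through $\ell,2\ell,4\ell,\dots$. Here $k_R^2/W=\max(W^{-1/5},R^2)$. Lemma A.4(i) and the bound on $p$ give

$$
s_R\le C\{(k_R^2/W)^{1/3}+\ell^{1/4}/W\}\le C(W^{-1/15}+R^{2/3}).
$$

Fix $\delta\in(0,1)$. The terms with $N\ell/2\le R\le\delta$ sum to at most $C(N^{-1/15}+\delta^{2/3})$. Those with $R>1/\delta$ sum to at most $\delta$, because $\int\rho\le1$.

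Boundedly many terms remain. For each of them, Lemma A.4(ii) gives $s_R^3\delta\le C/T^2+o(1)$ for every $T$, with $C$ independent of $T$. Hence they tend to zero. Let $N\to\infty$ and then $\delta\to0$. □

**A.4. Rank-backfitted kernel estimators.** Condition (D1) with exponent $a$ implies (D1) with every smaller exponent. When $a\ge2/3$ we may therefore take $a=2/3$.

Let $g\in\mathcal S_n(M)$, and let $A\in[n^{-2/5},1]$ bound the length of the range of $g_1$. Taylor's formula over a distance $\sqrt A/2$ gives $|g_1'|\le3\sqrt A$. Put

$$
u=g_1/A,\qquad v=-g_{-1}/A,\qquad\ell=\sqrt A/3.
$$

Then $u$ is $\ell$-smooth, $\ell\ge n^{-1/5}/3$, and

$$
p(t)\le\frac M{nA^2t^2}+n^{-1/4}\le C(\ell/t^2+\ell^{5/4}). \tag{A.10}
$$

**LEMMA A.6.** *Under (D1), for every $M$,*

$$
\sup_{g\in\mathcal S_n(M)}\|g_1\|_\infty=O\big(n^{-\min\{2/5,\;a/(1+a)\}}\big).
$$

*Proof.* Let $A$ be the exact length of the range of $g_1$. Since $g_1$ is centered, $\|g_1\|_\infty\le A$. We may assume $A\ge n^{-2/5}$. The range of $u$ has length one, and $\ell\le\rho\le2$ on at least half of it. Again $R$ runs through $\ell,2\ell,4\ell,\dots$.

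First let $a=2/3$, and suppose that $nA^{5/2}\to\infty$ along a subsequence. Passing to a further subsequence, we can find $R$ with $W\le C$ and $s_R\ge c$. This follows from Lemma A.5 if $\ell\to0$, and from the preceding paragraph if $\ell$ is bounded away from zero. Lemma A.4(i) then gives $p(c)\ge c\ell$. But (A.10) gives

$$
p(c)\le C\ell/(nA^{5/2})+n^{-1/4}=o(\ell),
$$

a contradiction.

Now let $a<2/3$, and put $\beta=\min\{1/5,\,2/(3a)-1\}>0$. We have $\sum_{R\le2}s_R\ge1/2$ and $\sum_{R\le2}R^\beta\le C$. Hence some $R\le2$ has $s_R\ge cR^\beta$. For this $R$, we have $k_R\le2W^{1/a-1}$ and

$$
s_RR\ge c\ell^{6/5}\ge cn^{-6/25}.
$$

The term $n^{-1/4}$ in (A.10) is thus negligible in Lemma A.4(i), and

$$
\frac C{nA^2}\ge\frac{s_R^3R}{k_R^2}\ge cR^{3\beta+3-2/a}\ell^{2/a-2}\ge cA^{1/a-1}.
$$

The last step uses $3\beta+3-2/a\le0$ and $R\le2$. Hence $A\le Cn^{-a/(1+a)}$. □

*Proof of Theorem 4.* For $g\in\mathcal K_n$, (A.1) and (A.2) give

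$$
L(g)=\sum_iw_i\{e_i+e_i'-g_1(\hat X_{i1})\}\le C\{(nh)^{-1/2}+\eta_n/h+\|g_1\|_\infty\}.
$$

Combine (A.3), Lemmas A.2 and A.6, and Theorems 1 and 2. □

*Proof of Theorem 3.* We verify (A.4) with $\kappa_n=0$. By Lemma A.6 we may take $A=C_0h^2$ for a large constant $C_0$. Then $\ell\asymp h$, $|u|\le1$ and $\mathsf Eu(X_1)=0$. Integrating (A.10) gives

$$
\mathsf E\min(|u-v|,1)\le C\sqrt h. \tag{A.11}
$$

Fix $\delta\in(0,1)$, and let $\Lambda$ be an open interval of length $\delta$, possibly depending on $n$. By Lemma A.5 there is $N=N_\delta$ such that, for large $n$, the levels in $\Lambda$ with at most $N$ preimages have measure at least $\delta/2$. The integral over $\Lambda$ of $\mathsf P(1\{u>t\}\ne1\{v>t\})$ is at most the left side of (A.11). So one of these levels $t$ satisfies

$$
\mathsf P(1\{u>t\}\ne1\{v>t\})\le C_\delta\sqrt h.
$$

The set $V=\{y:u(y)>t\}$ and its complement are unions of at most $N+1$ intervals. Since $v$ is a function of $\mathbf X_{-1}$,

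$$
\Psi(V):=\mathsf E\min\{\mathsf P(X_1\in V\mid\mathbf X_{-1}),\ \mathsf P(X_1\notin V\mid\mathbf X_{-1})\}\le C_\delta\sqrt h.
$$

Unions of at most $N+1$ intervals form a compact family under the distance $|V\triangle V'|$, and $\Psi$ is continuous in this distance. By (D2), $\Psi$ vanishes on this family only at sets of measure zero or one. Therefore the smaller of $V$ and its complement, say $V^*$, has $|V^*|\to0$.

By (A.7), eventually $\mathsf P(X_1\in V^*\mid\mathbf X_{-1})\le1/2$ a.s. It follows that $|V^*|=\Psi(V)\le C_\delta\sqrt h$.

Apply this to the two intervals of length $\delta$ adjoining a median $\mu$ of $u(X_1)$. We get $\mathsf P(|u-\mu|>\delta)\le C_\delta\sqrt h$. As $u$ is bounded and centered, $|\mu|\le2\delta$ for large $n$. With (A.10), this gives $\mathsf P(|v|>4\delta)\le C_\delta\sqrt h$.

Finally, condition on $\mathbf X_{-1}$ and use (D1):

$$
\mathsf P(|v|>4\delta,\ |X_1-x|\le2h)\le C_\delta h^{1/2+2/3}=o(h).
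$$

This proves (A.4). Lemma A.3 and Theorem 2 complete the proof. □

The next lemma is related to the closedness results for sum spaces of Borwein and Lewis (1992).

**LEMMA A.7.** *Assume (D3). If Borel functions satisfy $\sum_\alpha u_\alpha^n(X_\alpha)\to0$ in probability, and $\mu_n$ is a median of $u_1^n(X_1)$, then $u_1^n(X_1)-\mu_n\to0$ in probability.*

*Proof.* From any subsequence extract one along which the sum tends to zero on a Borel set $E$ of probability one. Let $\mathbb V$ be the vector space of real sequences modulo those tending to zero. Let $G_\alpha(y)\in\mathbb V$ be the class of $(u_\alpha^n(y))_n$. Then $\sum_\alpha G_\alpha(x_\alpha)=0$ on $E$, and each level set of $G_\alpha$ is Borel.

Since $\mathbf X$ has a density, the line through $\mathbf X$ parallel to axis $\alpha$ almost surely meets $E$ in positive length. The map $G_\alpha$ is constant on this section. Thus $X_\alpha$ lies almost surely in one of the countably many level sets of $G_\alpha$ that have positive measure.

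Suppose that $G_1$ has two such level sets. Choose a linear functional $\phi$ on $\mathbb V$ separating their values. The functions $\phi\circ G_\alpha$ agree almost everywhere with countably valued Borel functions. They sum to zero a.s., and the first is not a.s. constant. This contradicts (D3).

Hence $u_1^n(X_1)-u_1^n(X_1')\to0$ a.s. along the extracted subsequence, where $X_1'$ is an independent copy of $X_1$. The claim follows from

$$
\mathsf P(|u_1^n(X_1)-\mu_n|>\delta)\le2\,\mathsf P(|u_1^n(X_1)-u_1^n(X_1')|>\delta).\qquad\square
$$

*Proof of Theorem 5.* For $g=g^n\in\mathcal S_n(M)$, we have $g(\mathbf X)/h^2\to0$ in probability. Absorb $g_0$ into the last component and apply Lemma A.7. This gives $\kappa_n$ with $\{g_{-1}(\mathbf X)-\kappa_n\}/h^2\to0$ in probability.

At a regular point, the laws of $\mathbf X_{-1}$ given $|X_1-x|\le2h$ converge in total variation. Each is absolutely continuous with respect to the law of $\mathbf X_{-1}$, so their limit is too. Hence (A.4) holds at both target points with the same $\kappa_n$. Apply Lemma A.3 and Theorem 2. □

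**A.5. Examples.**

*Proof of Theorem 6.* The Kullback–Leibler divergence between the sample laws under $m=0$ and $m=g\in B\mathcal G$ is at most $Cn\mathsf Eg^2(\mathbf X)$. If it is at most $D$, every test has maximal error probability at least $e^{-D}/4$ (Tsybakov, 2009, Theorem 2.2). Every estimator then errs by at least $|\tau(g)|/2$, with at least that probability, under one of the two laws. Below, $c$ is small enough to ensure $g\in B\mathcal G$.

(i) Take

$$
g(\mathbf x)=cq_j^{-2}\{\cos(2\pi q_jx_1+\varphi)-\cos(2\pi q_jx_2+\varphi)\}.
$$

Then $|g(\mathbf X)|\le C2^{-k_j-k_j'}$. The divergence is therefore bounded at the sample sizes $n=4^{k_j+k_j'}=q_j^{2+2/a+o(1)}$. For a value, a suitable phase $\varphi$ gives

$$
|\tau(g)|=cq_j^{-2}=n^{-a/(1+a)+o(1)}.
$$

For a contrast, a suitable phase gives $2cq_j^{-2}|\sin\pi q_j(x-x')|$. By the Riemann–Lebesgue lemma, $\sin^2(\pi q_jt)$ cannot tend to zero on a set of positive measure. For almost every pair of points, the same separation thus holds along a subsequence.

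(ii) Choose $n_j$ so that $\delta_{n_j}=o(8^{-j})$. Let $\psi\ge0$ be a nonzero smooth function supported in $(0,1)$. Put $\psi_j(y)=c4^{-j}\psi(2^jy-1)$ and $g(\mathbf x)=\psi_j(x_1)-\psi_j(x_2)$.

Within-cell draws contribute at most $Cn_j^{-2}$ to $\mathsf Eg^2(\mathbf X)$. The other draws put a coordinate in $I_j$ with probability at most $2/n_j$. So the divergence is bounded at $n=n_j$. The centered first component is $\psi_j-\int\psi_j$. At a fixed $x\in(0,1)$ and for large $j$, its absolute value is $c8^{-j}\int\psi>2\delta_{n_j}$.

(iii) Let $\psi$ be smooth, odd and equal to one on $[1,\infty)$. Put $g_1(y)=ch^2\psi\{(y-1/2)/h\}$ and $g(\mathbf x)=g_1(x_1)-g_1(x_2)$. Then $g(\mathbf X)=0$ unless $X_1$ or $X_2$ is within $h$ of $1/2$. Hence $\mathsf Eg^2(\mathbf X)=O(h^5)$, and the divergence is bounded.

Let $\tilde\tau^0$ and $\tilde\tau^1$ be the statistics obtained from (3.1) with offsets $0$ and $g_{-1}$. Both offsets and both regression functions are $O(h^2)$. Linearize (3.1) at zero as in the proof of Theorem 1, and let $w_i^0$ be the weights (3.2) for $m=0$. Under either law,

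$$
\tilde\tau^1-\tilde\tau^0=\sum_iw_i^0g_1(X_{i2})+o_p(h^2)=g_1(x)+o_p(h^2).
$$

The second equality holds because $g_1(X_{i2})=g_1(x)$ for all but a fraction $O_p(h)$ of the window. Since $|g_1(x)|=ch^2$ for large $n$, an oracle efficient $\check\tau$ would make $1\{|\check\tau-\tilde\tau^0|>ch^2/2\}$ a consistent test. This contradicts the bound on the divergence. □
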